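\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\Rhat}{\widehat R_n^{\mathrm{reg}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Proof of the Self-normalized Bernstein Inequality for Regenerative Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a shorter and more elementary proof of the self-normalized Bernstein inequality of Banerjee and Alquier for regenerative processes. It consists of one pointwise inequality, which covers both short and long cycles, and the classical induction behind Lundberg's ruin bound, which we write out in full. It uses no truncated variables, no filtration and no optional stopping, and the cycle that straddles the observation horizon never enters. The conclusion is slightly stronger than the original: it holds for all numbers of cycles at once, and the correction for the straddling cycle disappears. The associated empirical Bernstein and PAC-Bayes bounds follow, also without this correction.
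\end{abstract}

\section{Introduction}
\label{sec:introduction}

A concentration inequality is most useful to a statistician when its width can be computed from the sample. For bounded, independent and identically distributed (i.i.d.) data, empirical Bernstein inequalities have this property \cite{MP}. For dependent data, the width must also reflect the strength of the dependence. When the process regenerates, its path splits into i.i.d. cycles, and their lengths give an observable measure of that strength. Banerjee and Alquier \cite[Theorem~3.1]{BA} made this precise. Assuming only a first moment for the cycle lengths, they bound the error of a time average in terms of the observed lengths and a single tail expectation. This note simplifies the proof of that theorem.

There are two difficulties: the sum over a cycle is unbounded, and the number of cycles completed by time $n$ is random. In \cite{BA}, each is handled by modifying the sum and later undoing the modification. The long cycles are deleted, the resulting bias is estimated, and a supermartingale is built from what remains. The number of completed cycles is in general not a stopping time for this supermartingale, so the optional stopping theorem is applied one cycle later. After Markov's inequality, the extra cycle is taken out and the long cycles are put back.

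We show that neither modification is needed. We keep every cycle sum as it is and subtract a charge that depends only on the length of the cycle. A pointwise inequality shows that the resulting i.i.d. variables $X_j$ satisfy $\E[e^{X_j}]\leq1$. A random walk with such steps exceeds a level $t$ with probability at most $e^{-t}$, as one sees by conditioning on its first step. This controls the whole path of the walk, so we may read the bound at the number of completed cycles, whatever the law of that number. The result is the inequality of \cite{BA} with a smaller right-hand side.

Subsection~\ref{sec:background} discusses earlier work and the origin of our tools, and Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:bernstein} states the theorem, its uniform version and the empirical Bernstein bound. Section~\ref{sec:pac} states the PAC-Bayes bound. All proofs are in Section~\ref{sec:proofs}. The main theorem needs only Subsection~\ref{sec:proof-main}.

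\subsection{Background and Related Literature}
\label{sec:background}

Regeneration is a standard route to tail bounds for Markov chains; see Adamczak \cite{Adamczak} and Bertail and Cl\'emen\c{c}on \cite{BC}, whose bounds involve population moments of the cycles. Wintenberger \cite{Wintenberger} obtains a partly observable normalization under a drift condition. Jerison \cite{Jerison} gives a confidence band for a distribution function in terms of observed cycle lengths, for a fixed number of cycles with exponential tails. The closest work is \cite{BA}, which contains the only earlier proof of Theorem~\ref{thm:BA} that we know. The form of all the bounds below comes from that paper, including the threshold on cycle lengths, the function $q$, the normalizing factor $1+s\beta(u)$ and the grid used for Corollary~\ref{cor:empirical}.

The bound $e^{-t}$ for the maximum of a random walk is Lundberg's inequality in ruin theory and Kingman's bound in queueing theory \cite{Kingman64,Kingman70}. The induction we use is its textbook proof; see \cite[Chapter~4]{Kaas}. The bound is a special case of Ville's inequality \cite{Ville}. Using such maximal inequalities to reach arbitrary random sample sizes is the principle behind confidence sequences, as developed by Howard, Ramdas, McAuliffe and Sekhon \cite{HRMS} and by Waudby-Smith and Ramdas \cite{WSR}. Chugg, Wang and Ramdas \cite{CWR} apply this principle to PAC-Bayes bounds, and Theorem~\ref{thm:pac} follows their scheme.

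Bounding an exponential by an expression of known mean is also a familiar device, used for instance by Catoni \cite{Catoni}. For short cycles, our pointwise inequality \eqref{eq:pointwise} is the estimate used in \cite[Section~8.1]{BA}, and it also follows from an inequality of Fan, Grama and Liu \cite[proof of Lemma~4.1]{FGL}. Penalties for large increments placed inside the exponent appear in \cite{FGL2}. Thus the tools are classical. Our contribution is to extend the short-cycle estimate to all cycles in a way that turns the theorem of \cite{BA} into a ruin bound for an i.i.d. random walk.

\section{Statement of the problem and notations}
\label{sec:setup}

Let $(Z_t)_{t\geq1}$ be a process with values in a measurable space $\mathsf Z$, and let $0\leq\tau_1<\tau_2<\cdots$ be finite, integer-valued random times. The $j$-th cycle has length $\Delta_j:=\tau_{j+1}-\tau_j$ and content $B_j:=(Z_{\tau_j+1},\ldots,Z_{\tau_{j+1}})$. Our only assumption is that
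\[
\text{the pairs }(\Delta_j,B_j),\ j\geq1,\text{ are i.i.d., and }\E[\Delta_1]<\infty.
\]
This is part of the standing assumptions of \cite{BA}, where expectations of functions of a cycle are written $\E_A$. That paper also requires the $\tau_j$ to be stopping times and the cycles to be independent of $\tau_1$. We use neither property.

For each $\theta$ in a set $\Theta$, let $\ell_\theta:\mathsf Z\to[0,1]$ be a measurable loss. Put
\[
L_{j,\theta}:=\sum_{t=\tau_j+1}^{\tau_{j+1}}\ell_\theta(Z_t),
\qquad
R(\theta):=\frac{\E[L_{1,\theta}]}{\E[\Delta_1]},
\qquad
\xi_{j,\theta}:=\Delta_jR(\theta)-L_{j,\theta}.
\]
The risk $R(\theta)$ is the integral of $\ell_\theta$ against the normalized mean occupation measure of a cycle. Its definition, and the fact that $\Delta_jR(\theta)$ and $L_{j,\theta}$ both lie in $[0,\Delta_j]$, give
\begin{equation}
\E[\xi_{j,\theta}]=0,\qquad|\xi_{j,\theta}|\leq\Delta_j.
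\label{eq:basic}
\end{equation}

For a sample size $n\geq1$, let $M_n:=\min\{m\geq1:\tau_{m+1}>n\}$. Exactly $M_n-1$ cycles are complete at time $n$, and their total length is $D_n:=\sum_{j=1}^{M_n-1}\Delta_j\leq n$. When $D_n>0$, the risk is estimated by
\begin{equation}
\Rhat(\theta):=\frac1{D_n}\sum_{j=1}^{M_n-1}L_{j,\theta},
\qquad\text{so that}\qquad
R(\theta)-\Rhat(\theta)=\frac1{D_n}\sum_{j=1}^{M_n-1}\xi_{j,\theta}.
\label{eq:error}
\end{equation}
Nothing is asserted about this estimator when $D_n=0$. The bounds involve the functions
\[
\beta(u):=\E\bigl[\Delta_1\ind{\Delta_1>u}\bigr]\quad(u>0),
\qquad
q(x):=-\log(1-x)-x=\sum_{r\geq2}\frac{x^r}r\quad(0\leq x<1).
\]
A term multiplied by a vanishing indicator is read as zero.

\section{Self-normalized Bernstein inequalities}
\label{sec:bernstein}

Here is the theorem to be proved, with its original constants and range of parameters.

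\begin{theorem}[Banerjee and Alquier {\cite[Theorem~3.1]{BA}}]
\label{thm:BA}
Let $n\geq1$, $\theta\in\Theta$, $u_n>0$, $\lambda\in(0,n/u_n)$ and $\delta\in(0,1)$ be nonrandom. Outside an event of probability at most $\delta$, if $D_n>0$ then
\begin{align}
\bigl|R(\theta)-\Rhat(\theta)\bigr|
\leq{}&\frac n{\lambda D_n}\Bigg[\log\frac2\delta
+M_n\log\left(1+\frac{\lambda\beta(u_n)}n\right)
+\sum_{j=1}^{M_n-1}\ind{\Delta_j\leq u_n}\,q\left(\frac{\lambda\Delta_j}n\right)
\notag\\
&\qquad\quad-\log\left(1-\frac{\lambda u_n}n\right)\Bigg]
+\frac1{D_n}\sum_{j=1}^{M_n-1}\Delta_j\ind{\Delta_j>u_n}.
\label{eq:BA}
\end{align}
\end{theorem}

It is easier to prove a stronger statement, in which the horizon does not appear. Given $u>0$ and $s\in(0,1/u)$, define the charge for a cycle of length $d$ by
\[
c(d):=\begin{cases}q(sd),&d\leq u,\\ sd,&d>u.\end{cases}
\]

\begin{theorem}
\label{thm:uniform}
Let $\theta\in\Theta$, $u>0$, $s\in(0,1/u)$ and $\delta\in(0,1)$ be nonrandom. Outside an event of probability at most $\delta$, for all integers $k\geq0$,
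\begin{equation}
s\,\Biggl|\sum_{j=1}^k\xi_{j,\theta}\Biggr|
\leq\log\frac2\delta+k\log\bigl(1+s\beta(u)\bigr)+\sum_{j=1}^kc(\Delta_j).
\label{eq:uniform}
\end{equation}
\end{theorem}

\begin{remark}
\label{rem:gain}
At $k=M_n-1$, this gives \eqref{eq:BA} with the factor $M_n$ lowered to $M_n-1$ and the term $-\log(1-\lambda u_n/n)$ deleted. In \cite{BA}, these two extra contributions pay for the cycle that straddles time $n$. The second is unbounded as $\lambda$ approaches $n/u_n$.
\end{remark}

Optimizing $s$ over a grid gives the empirical Bernstein bound of \cite[Corollary~3.1]{BA}, with its right-hand side reduced by $(2u_n+\beta(u_n))/D_n$.

\begin{corollary}
\label{cor:empirical}
Let $n\geq1$, $\theta\in\Theta$, $u_n>0$ and $\delta\in(0,1)$ be nonrandom. Set
\[
H:=\sum_{j=1}^{M_n-1}\Delta_j^2\ind{\Delta_j\leq u_n},
\qquad
T:=\sum_{j=1}^{M_n-1}\Delta_j\ind{\Delta_j>u_n},
\]
and $J_n:=2(1+\lceil\log_2\max\{1,n/u_n\}\rceil)$. Outside an event of probability at most $\delta$, if $D_n>0$ then
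\[
\bigl|R(\theta)-\Rhat(\theta)\bigr|
\leq\frac{3\sqrt{H\log(J_n/\delta)}+2u_n\log(J_n/\delta)+(M_n-1)\beta(u_n)+T}{D_n}.
\]
\end{corollary}

\section{Application to PAC-Bayes bounds}
\label{sec:pac}

In learning, the parameter is chosen after seeing the data, and a bound for a fixed $\theta$ is not enough. Suppose that $\Theta$ is a measurable space and that $(\theta,z)\mapsto\ell_\theta(z)$ is jointly measurable. Let $\mu$ be a nonrandom probability measure on $\Theta$. Write $\KL(\rho\Vert\mu):=\int\log(d\rho/d\mu)\,d\rho$ if $\rho\ll\mu$, and $\KL(\rho\Vert\mu):=+\infty$ otherwise.

\begin{theorem}
\label{thm:pac}
Let $u>0$, $s\in(0,1/u)$ and $\delta\in(0,1)$ be nonrandom. Outside an event of probability at most $\delta$, for all integers $k\geq0$ and all probability measures $\rho$ on $\Theta$,
\begin{equation}
s\int\sum_{j=1}^k\xi_{j,\theta}\,\rho(d\theta)
\leq\KL(\rho\Vert\mu)+\log\frac1\delta+k\log\bigl(1+s\beta(u)\bigr)+\sum_{j=1}^kc(\Delta_j).
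\label{eq:pac}
\end{equation}
\end{theorem}

Taking $u=u_n$, $s=\lambda/n$ and $k=M_n-1$, and dividing by $sD_n$, yields \cite[Theorem~5.1]{BA} with the two improvements of Remark~\ref{rem:gain}.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorems~\ref{thm:BA} and~\ref{thm:uniform}}
\label{sec:proof-main}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
We bound an exponential moment for one cycle, and then use induction on the number of cycles.

\medskip
\noindent\textbf{One cycle.} For real numbers $x,d$ with $|x|\leq d$,
\begin{equation}
e^{sx-c(d)}\leq1+sx+sd\,\ind{d>u}.
\label{eq:pointwise}
\end{equation}
Indeed, if $d>u$, then $e^{s(x-d)}\leq1\leq1+s(x+d)$. If $d\leq u$, then $sd<1$ and
\[
sx-\log(1+sx)=\sum_{r\geq2}\frac{(-sx)^r}r\leq\sum_{r\geq2}\frac{(sd)^r}r=c(d).
\]
Fix a sign, and consider the i.i.d. variables
\begin{equation}
X_j:=\pm s\xi_{j,\theta}-c(\Delta_j)-\log\bigl(1+s\beta(u)\bigr).
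\label{eq:steps}
\end{equation}
By \eqref{eq:basic}, we may put $(x,d)=(\pm\xi_{1,\theta},\Delta_1)$ in \eqref{eq:pointwise}, and the right-hand side then has mean $1+s\beta(u)$. Hence $\E[e^{X_1}]\leq1$.

\medskip
\noindent\textbf{Induction.} Let $S_k:=X_1+\cdots+X_k$, with $S_0=0$, and $p_N(t):=\Prob(\max_{0\leq k\leq N}S_k>t)$. We claim that $p_N(t)\leq e^{-t}$ for all $N\geq0$ and all real $t$. For $t<0$ this holds because $e^{-t}>1$. For $t\geq0$ we have $p_0(t)=0$, and, if the claim holds for $N$, conditioning on $X_1$ gives
\[
p_{N+1}(t)=\E\bigl[p_N(t-X_1)\bigr]\leq e^{-t}\,\E[e^{X_1}]\leq e^{-t}.
\]
Now take $t=\log(2/\delta)$ and let $N\to\infty$. For each sign, the probability that some $S_k$ exceeds $\log(2/\delta)$ is at most $\delta/2$. Outside these two events, \eqref{eq:uniform} holds for every $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BA}]
Take $u=u_n$ and $s=\lambda/n$. On the event where \eqref{eq:uniform} holds for every $k$, it holds for $k=M_n-1$. Divide by $sD_n$ and use \eqref{eq:error}. Adding the positive quantity $\frac1{sD_n}\log\frac{1+s\beta(u)}{1-su}$ to the right-hand side gives exactly \eqref{eq:BA}.
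\end{proof}

\subsection{Proof of Corollary~\ref{cor:empirical}}

\begin{proof}
Put $a:=\log(J_n/\delta)\geq\log2$. Apply Theorem~\ref{thm:uniform}, with $u=u_n$ and with $2\delta/J_n$ in place of $\delta$, to each $s$ in the grid $\{2^{-i}/u_n:1\leq i\leq J_n/2\}$. We have $\log(1+x)\leq x$ for $x\geq0$, and $q(x)\leq x^2/(2(1-x))\leq x^2$ for $0\leq x\leq1/2$. So, outside an event of probability at most $\delta$, if $D_n>0$ then every grid point satisfies
\[
D_n\bigl|R(\theta)-\Rhat(\theta)\bigr|\leq\frac as+sH+(M_n-1)\beta(u_n)+T.
\]
Choose the largest grid point with $s^2H\leq a$. There is one, because the smallest grid point is at most $1/(2n)$, while $H\leq D_n^2\leq n^2$ and $a>1/4$. For this choice, $sH\leq\sqrt{aH}$. If $s=1/(2u_n)$, then $a/s=2u_na$. Otherwise $2s$ is a grid point, so $4s^2H>a$ and $a/s\leq2\sqrt{aH}$. In both cases, $a/s+sH\leq3\sqrt{aH}+2u_na$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pac}}

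\begin{proof}
We repeat the induction of Subsection~\ref{sec:proof-main}, with a finite measure in place of the number $e^{-t}$. Let $X_{j,\theta}$ be the variable \eqref{eq:steps} with the plus sign, and let $S_{k,\theta}:=\sum_{j=1}^kX_{j,\theta}$. These are jointly measurable in $\theta$ and the cycles, and they are bounded in $\theta$ for each realization. We have already shown that $\E[e^{X_{1,\theta}}]\leq1$ for every $\theta$. For a finite measure $\nu$ on $\Theta$, put
\[
p_N(\nu):=\Prob\left(\max_{0\leq k\leq N}\int e^{S_{k,\theta}}\,\nu(d\theta)>1\right).
\]
We claim that $p_N(\nu)\leq\nu(\Theta)$ for all $N$ and $\nu$. This is clear if $\nu(\Theta)>1$. If $\nu(\Theta)\leq1$, then $p_0(\nu)=0$. Assuming the claim for $N$, condition on the first cycle and write $\nu_1(d\theta):=e^{X_{1,\theta}}\nu(d\theta)$. By Tonelli's theorem,
\[
p_{N+1}(\nu)=\E[p_N(\nu_1)]\leq\E[\nu_1(\Theta)]\leq\nu(\Theta).
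\]
Take $\nu=\delta\mu$ and let $N\to\infty$. Outside an event of probability at most $\delta$, we get $\int e^{S_{k,\theta}}\mu(d\theta)\leq1/\delta$ for all $k$. In that case, for any $\rho$ with $\KL(\rho\Vert\mu)<\infty$ and density $f=d\rho/d\mu$, Jensen's inequality gives the usual Donsker--Varadhan bound
\[
\int S_{k,\theta}\,\rho(d\theta)-\KL(\rho\Vert\mu)
=\int\log\frac{e^{S_{k,\theta}}}{f(\theta)}\,\rho(d\theta)
\leq\log\int e^{S_{k,\theta}}\,\mu(d\theta)\leq\log\frac1\delta.
\]
This is \eqref{eq:pac}. If $\KL(\rho\Vert\mu)=+\infty$, there is nothing to prove.
\end{proof}

\end{document}
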